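# Boosting over non-deterministic ZDDs without weight pushing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujita, Hatano and Takimoto showed that AdaBoost∗ and AdaBoost can be simulated exactly on a sample stored as a non-deterministic ZDD, at a cost per iteration that is linear in the size of the diagram. Their proof maintains the boosting distribution on the diagram and renormalizes it by weight pushing. We give a shorter, self-contained proof in which no distribution is maintained. The update of the distribution becomes a single addition, and the edges of all hypotheses come from one exchange of summations.

*Keywords:* boosting, compressed data, ZDD, forward-backward algorithm

## 1. Introduction

A sample with many instances can sometimes be stored as the set of paths of a small graph. One would then like the cost of learning to depend on the graph and not on the number of instances. Fujita, Hatano and Takimoto [1] achieved this for AdaBoost∗ [2] and AdaBoost [3], with a graph that they call a non-deterministic ZDD (NZDD).

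Their proof encodes the boosting distribution by weights on the graph, subject to two invariants. One routine initializes these weights, and another, verified in three cases, updates them. Both rest on the Weight Pushing algorithm of Mohri [4], in the manner of Takimoto and Warmuth [5]. A further step obtains the edges of the hypotheses by appeal to the forward-backward algorithm. We know of no simpler published proof. The later work of Kurokawa et al. [6] on NZDDs concerns extended formulations and a modified soft margin problem.

In this paper, we show that the last step is enough by itself. The distribution is an explicit function of the boosting steps taken so far, and forward and backward sums need no normalized weights. So the two invariants, the two routines, the case analysis and weight pushing can all be removed. We prove the remaining step in full, and no external result is used.

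The ingredients are known. The exponential form of the distribution goes back to the analysis of AdaBoost [3] and underlies its interpretation as loss minimization [7]. Forward and backward sums are the standard way to average additive features over paths (see, e.g., [8]), and Altun et al. [9] combined boosting with dynamic programming for label sequences. Closest to our Lemma 1 is a formula of Sakaue, Ishihata and Minato [10, Section 5.3], which is its unsigned version for ordinary ZDDs. Sakaue and Nakamura [11] compute such averages afresh in each Frank–Wolfe iteration, by weight pushing. The expression of a margin as a signed sum along a path also appears in [6]. Our contribution is only the resulting simplification of the proof in [1].

## 2. The margin problem and AdaBoost∗

We begin by writing the algorithm to be simulated in vector form.

### 2.1. Margin vectors

Let $h_1,\dots,h_n:X\to\{0,1\}$ be base hypotheses, and let $S=\{(x_1,y_1),\dots,(x_m,y_m)\}\subseteq X\times\{-1,1\}$ be a nonempty sample. The *margin vector* of the $i$-th instance is
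$$z_i=y_i\,\bigl(h_1(x_i),\dots,h_n(x_i)\bigr)\in\mathbb R^n .$$
The 1-norm hard margin problem is to maximize $\min_i\alpha\cdot z_i$ subject to $\|\alpha\|_1=1$. As in [1], the labeled feature vectors are taken to be distinct.

### 2.2. AdaBoost∗ and AdaBoost

Algorithm 1 is AdaBoost∗ in the form given in [1], with ties broken by index. The coordinate $g_{t,j}$ of $g_t$ is called the *edge* of $h_j$ in round $t$.

> **Algorithm 1** AdaBoost∗ with precision $\nu\in(0,1]$
>
> 1. Start from $\alpha=0$ and the uniform distribution $d_1$ on $\{1,\dots,m\}$.
> 2. For $t=1,\dots,T$:
>    - (a) Let $g_t=\sum_{i}d_t(i)\,z_i$.
>    - (b) Let $j_t$ be the least index maximizing $|g_{t,j}|$. Put $\gamma_t=g_{t,j_t}$ and $\rho_t=\min_{s\le t}|\gamma_s|-\nu$.
>    - (c) Add $\frac12\log\frac{1+\gamma_t}{1-\gamma_t}-\frac12\log\frac{1+\rho_t}{1-\rho_t}$ to $\alpha_{j_t}$, and put $\eta_t=\alpha_{j_t}$.
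>    - (d) Let $d_{t+1}$ be the distribution proportional to $d_t(i)\exp(-\eta_t z_{i,j_t})$.
> 3. Output $\sum_j\alpha_jh_j/\|\alpha\|_1$.

Dropping the term with $\rho_t$ gives AdaBoost. It is customary to let $\eta_t$ be the increment made in Line (c), rather than the accumulated coefficient printed in [1]. Our proof covers both choices, because it never uses the value of $\eta_t$.

We consider only rounds in which Algorithm 1 is defined. Real arithmetic, comparisons, $\exp$ and $\log$ have unit cost, as they implicitly do in [1].

## 3. Samples as paths in a dag

This section recalls the representation of [1]. We say *arc* for an edge of a graph, since "edge" is already in use.

### 3.1. NZDDs

An NZDD $G$ is a directed acyclic graph $(V,E)$ with a unique root $r$ and a unique leaf $\ell$, in which each arc $e$ has a label $\Phi(e)\subseteq\{1,\dots,n\}$. Parallel arcs and empty labels are allowed. The labels on each root-to-leaf path are pairwise disjoint, and the path *represents* their union. Different paths represent different sets. We write $|G|=\sum_{e}|\Phi(e)|$.

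### 3.2. The NZDD of a sample

Take NZDDs $G^+$ and $G^-$ that represent the sets $\{j: h_j(x_i)=1\}$ of the positive and the negative instances, respectively. (A class without instances is omitted.) The diagram $G$ *representing* $S$ is formed by identifying their leaves and joining a new root to their roots by arcs with empty labels. Its root-to-leaf paths are $P_1,\dots,P_m$, one for each instance.

Give each arc the sign $+1$ or $-1$ of the side on which it lies, and let $c_e\in\mathbb R^n$ be this sign times the indicator vector of $\Phi(e)$. The arcs of $P_i$ all have sign $y_i$, and their labels partition $\{j:h_j(x_i)=1\}$. Hence
$$z_i=\sum_{e\in P_i}c_e. \tag{1}$$

## 4. Simulating AdaBoost∗ without a distribution

We now prove the main theorem of [1].

**Theorem 1** (Fujita, Hatano and Takimoto [1, Theorem 2])**.** *Given an NZDD $G$ representing a sample $S$, AdaBoost∗ on $S$ can be simulated exactly in linear time, that is, in time $O(|G|+|E|)$, per iteration.*

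In [1] this bound is written $O(|G|)$, the $O(|E|)$ cost of each update (Lemma 1 there) being absorbed into $O(|G|)$. We prove the same bound for the same diagrams and only make that term explicit; see Section 4.3. The proof applies word for word to AdaBoost.

**Corollary 1.** *Theorem 1 holds with AdaBoost in place of AdaBoost∗.*

Within a round, only Lines (a) and (d) refer to the sample. We first eliminate Line (d), and then carry out Line (a) on $G$.

### 4.1. Eliminating the distributions $d_t$

Keep a vector $\beta\in\mathbb R^n$, initially $0$, and add $\eta_t$ to $\beta_{j_t}$ at the end of round $t$. This multiplies $\exp(-\beta\cdot z_i)$ by $\exp(-\eta_tz_{i,j_t})$, which is the factor in Line (d). Since $d_1$ is uniform, $d_t(i)$ is proportional to $\exp(-\beta\cdot z_i)$ at the start of every round $t$. Therefore $g_t=\Gamma(\beta)$, where
$$\Gamma(\beta)=\frac{\sum_i\exp(-\beta\cdot z_i)\,z_i}{\sum_i\exp(-\beta\cdot z_i)}. \tag{2}$$
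So the following algorithm has the same edges, choices, coefficients and output as Algorithm 1.

> **Algorithm 2** The simulation
>
> Run Algorithm 1 with $\beta=0$ in place of $d_1$, and with two lines replaced:
> - (a) Let $g_t=\Gamma(\beta)$.
> - (d) Add $\eta_t$ to $\beta_{j_t}$.

### 4.2. Computing the edges $\Gamma(\beta)$

**Lemma 1.** *For any $\beta\in\mathbb R^n$, the vector $\Gamma(\beta)$ can be computed in time $O(n+|G|+|E|)$.*

*Proof.* Give each arc the weight $w_e=\exp(-\beta\cdot c_e)$, and each path $P$ the weight $w(P)=\prod_{e\in P}w_e$. By (1), $w(P_i)=\exp(-\beta\cdot z_i)$.

Let $a_v$ be the total weight of the paths from $r$ to $v$, and $b_v$ that of the paths from $v$ to $\ell$. Then $a_r=b_\ell=1$. Grouping paths by their last or first arc gives
$$a_v=\sum_{e:\,u\to v}a_uw_e\quad(v\ne r),\qquad b_u=\sum_{e:\,u\to v}w_eb_v\quad(u\ne\ell), \tag{3}$$
where the first sum is over the arcs entering $v$ and the second over the arcs leaving $u$.

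The denominator of (2) is $a_\ell$. Since $G$ is acyclic, a root-to-leaf path through an arc $e:u\to v$ consists of an arbitrary path from $r$ to $u$, the arc $e$, and an arbitrary path from $v$ to $\ell$. Hence, by (1), the numerator of (2) is
$$\sum_i w(P_i)\sum_{e\in P_i}c_e
\;=\;\sum_{e\in E}\Bigl(\sum_{i:\,e\in P_i}w(P_i)\Bigr)c_e
\;=\;\sum_{(e:\,u\to v)\in E}a_uw_eb_v\,c_e. \tag{4}$$

The recurrences (3) take $O(|E|)$ time, in topological and reverse topological order respectively. Each $c_e$ has only $|\Phi(e)|$ nonzero coordinates, so the weights $w_e$, the last sum in (4) and the division by $a_\ell$ take $O(n+|G|+|E|)$ time in all. ∎

*Proof of Theorem 1.* Algorithm 2 is exact by Section 4.1. Its Line (a) takes $O(n+|G|+|E|)$ time by Lemma 1. Lines (b)–(d) take $O(n)$ time if we store the running minimum for $\rho_t$.

Finally, we may assume $n\le|G|+1$. Indeed, an index that occurs in no label has edge $0$ in every round, so only the least such index can ever be chosen. The others keep coefficient $0$ and can be discarded when $\alpha$ is initialized. ∎

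### 4.3. Remarks on the representation

The following remarks are not needed for the proof.

*Empty labels.* The term $|E|$ matters only when almost all labels are empty. For the diagrams that [1] builds from reduced ZDDs or from DFAs, we have $|E|\le2|G|+4$. Indeed, each node of $G^\pm$ then has at most one outgoing arc with an empty label. Such an arc can be charged to a nonempty arc leaving its node (for a ZDD) or entering it (for a DFA, except at the start state).

For arbitrary NZDDs, the arcs must be counted simply because they must be read. For $k\ge3$, let $G^-$ be a single empty arc. For $1\le p,q\le k$, let $G^+$ have arcs from its root to $u_p$ labeled $\{p\}$, arcs from $v_q$ to its leaf labeled $\{k+q\}$, and empty arcs $u_p\to v_q$ for $p\neq q$. Then $|G|=2k$ and $\gamma_1=(k-1)/m$. Redirecting any one arc $u_p\to v_q$ to $v_p$ gives a valid diagram with the same $m$ and with $\gamma_1=k/m$. A deterministic algorithm given the list of arcs must therefore inspect $k(k-1)$ of them before it finishes the first round.

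*Repeated instances.* We never used the requirement that different paths represent different sets. Without it, Algorithm 2 simulates boosting on the multiset that has one instance per path. This recovers the extension in [1, Section 4.3].

*Magnitudes.* Weight pushing keeps the stored weights in $[0,1]$, whereas ours may be very large or very small. However, each $a_v$ or $b_v$ is a sum of between $1$ and $m$ terms lying in $[\exp(-\|\beta\|_1),\exp(\|\beta\|_1)]$. Its logarithm therefore has absolute value at most $\|\beta\|_1+\log m$, and an implementation can store logarithms at a constant factor in time.

## 5. Conclusions

We proved the simulation theorem of Fujita, Hatano and Takimoto from two facts: the boosting distribution is exponential in the margins, and the margins add along paths. The diagram is only read, and no weights on it pass from one round to the next. Since Lemma 1 holds for every $\beta$, it also serves any other rule that updates $\beta$ from $\Gamma(\beta)$, including rules that change many coordinates at once. The argument depends on the exponential form of the distribution, and it does not address the soft margin and 2-norm questions raised in [1].
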